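# The Statistical Price of Adversarial Training for Disconnected Support

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a generative adversarial network (GAN) can be guaranteed to learn when its discriminator class is chosen in the best possible way. We treat all objectives given by an integral probability metric, minimized up to the order of their generalization error. For every totally bounded model with bounded densities, and for every loss, we characterize the optimal guarantee up to a constant factor in the sample size. We then compute it for uniform measures on disconnected supports with smooth boundaries, and find that no discriminator class attains the minimax rate. For example, with twice differentiable boundaries in three dimensions, the best GAN has Wasserstein error $n^{-1/2}$ and the minimax error is $n^{-3/4}$, up to logarithms. We also find the largest possible loss of efficiency. In dimension $D\ge3$, a minimax exponent $r\in(1/D,1/2]$ ensures the GAN exponent $rD/(2rD+D-2)$, and in general nothing better.

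## 1 Introduction

A GAN (Goodfellow et al., 2014) fits a probability measure by making it hard for a class of discriminators to distinguish from the data. The choice of that class involves a trade-off: a small class overlooks errors of the generator, and a large class overfits the sample (Arora et al., 2017; Zhang et al., 2018).

The paper *Understanding GANs via Generalization Analysis for Disconnected Support*, cited below as [DS], proposed that GANs have an advantage because they lose no efficiency when the support splits into pieces with smooth boundaries. Its error bound is stated in the metric defined by the discriminators. It therefore does not settle whether some discriminator class is efficient for a loss fixed in advance. Later work found efficient classes for several smooth models (Liang, 2021; Stéphanovitch et al., 2024). These results leave open whether the trade-off can always be balanced at no cost.

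We show that it cannot, and we quantify the cost. The obstruction is the *noise-like property*: a random difference of two measures in the model may, for each single test function, have tails no heavier than sampling error. No discriminator class can separate all such differences from its own overfitting. We prove that this is the only obstruction.

The paper makes three contributions.

1. We characterize the guarantee of the best discriminator class, for general models and arbitrary losses (Theorem 1).
2. We compute the optimal GAN rate and the minimax rate for a model with disconnected support. They differ by a power of $n$ once the boundaries are smooth enough. For the masses of the components, they differ at every smoothness considered (Theorem 2).
3. We give the sharp worst-case relation between the minimax exponent and the GAN exponent (Theorem 3).

Complete proofs appear in the supplementary materials.

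## 2 Preliminaries

### 2.1 Notation

Let $I=[0,1]$, $D\ge3$, $d=D-1$ and $[L]=\{1,\dots,L\}$. We write $Pf=\int f\,dP$, $|A|$ for Lebesgue measure, and $W_1$ for the Wasserstein distance. The empirical measure of $n$ independent observations from $P$ is $P_n$. Constants $c,C>0$ do not depend on $n$ and may change between lines. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$. Nonmeasurable suprema are replaced by their measurable covers.

### 2.2 General Framework of GANs

A *model* $\mathcal P$ is a set of probability measures on $I^D$. We assume that its densities are bounded:

$$\text{there are } P_0\in\mathcal P \text{ and } B\ge1 \text{ with } P\le BP_0 \text{ for all } P\in\mathcal P. \tag{1}$$

The norms $\|f\|_2$ and $\|f\|_\infty$ are taken under $P_0$. The generator can produce every member of $\mathcal P$, and its expectations are evaluated exactly.

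A *discriminator class* is any uniformly bounded set $\mathcal F$ of measurable functions. It may depend on $n$ and $\mathcal P$. Its metric and generalization error are

$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|,\qquad \Upsilon_n(\mathcal F)=\sup_{P\in\mathcal P}\mathbb E\,d_{\mathcal F}(P_n,P).$$

This is the type of objective used in [DS]. It includes Wasserstein, kernel and neural network discriminators.

Fix a constant $\kappa$. We call $Q\in\mathcal P$ a *solution* if

$$d_{\mathcal F}(P_n,Q)\le\inf_{Q'\in\mathcal P}d_{\mathcal F}(P_n,Q')+\kappa\Upsilon_n(\mathcal F). \tag{2}$$

Thus the optimization error may have the order of the generalization error. By Markov's inequality and the triangle inequality, with probability at least $0.9$ every solution satisfies

$$d_{\mathcal F}(P,Q)\le(20+\kappa)\Upsilon_n(\mathcal F). \tag{3}$$

Let $\ell(P,Q)\ge0$ be a loss. The *adversarial risk* $R_n^{\rm GAN}$ is the infimum of those $\epsilon$ for which some $\mathcal F$ has the following property: under every $P\in\mathcal P$, with probability at least $0.9$, all solutions satisfy $\ell(P,Q)\le\epsilon$. The *minimax risk* $R_n$ is the corresponding infimum over all estimators, at the same confidence level.

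### 2.3 The Role of the Tolerance

Without a tolerance in (2), asking for the best discriminator class says nothing specific about GANs.

**Proposition 1.** *(Every Estimator Is an Exact GAN)*
*Suppose that $P_0$ has no atoms. Let $T$ be any permutation-invariant estimator with values in $\mathcal P$. There is a class $\mathcal F$ such that $T$ is almost surely the unique minimizer of $d_{\mathcal F}(P_n,\cdot)$ over $\mathcal P$.*

The construction memorizes the sample and hides $T$ in a negligible part of the objective. The tolerance excludes this device. It changes only the constants in any analysis that proceeds through an inequality like (3), including that of [DS].

## 3 Noise-Like Property

### 3.1 Introduction and Example

Consider a uniform measure on two separate bodies. Moving the boundary of one body outward adds a thin sheet and changes the masses of both components. To detect this change, a discriminator should concentrate near the sheet.

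The boundary is unknown, so the class must contain discriminators for many possible sheets. Under other members of the model, those sheets lie inside the support, where some of them collect an excess of observations by chance. Their fluctuations determine $\Upsilon_n(\mathcal F)$. An estimator that first locates the boundary can ignore them.

### 3.2 Mathematical Formulation

We use the boundary fragments of Korostelev & Tsybakov (1993). Each component is bounded by finitely many smooth hypersurfaces, as in [DS].

**Definition 1.** (Uniform Measures with Disconnected Support)
Fix $\alpha\ge1$, $M\ge2$ and disjoint closed dyadic cubes $K_1,\dots,K_M\subset I^d$ of equal size. Put $K=\bigcup_mK_m$ and $p=\lceil\alpha\rceil-1$. Let $\mathcal H^\alpha$ consist of the functions $b:I^d\to[1/4,3/4]$ whose derivatives up to order $p$ are bounded by $1$, with those of order $p$ being $(\alpha-p)$-Hölder with constant $1$. Let $P_b$ be uniform on

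$$S_b=\{(y,t):y\in K,\ 0\le t\le b(y)\},$$

and put $\mathcal P_\alpha=\{P_b:b\in\mathcal H^\alpha\}$.

Condition (1) holds with $B=3$, where $P_0$ corresponds to $b\equiv3/4$. Besides $W_1$, we consider the error in the masses of the components,

$$\ell_{\rm mass}(P,Q)=\max_{m\in[M]}|P(K_m\times I)-Q(K_m\times I)|.$$

The next definition applies to any model satisfying (1). For $\nu>0$, write

$$\Lambda_\nu(f,u)=\|f\|_2\sqrt{u/\nu}+\|f\|_\infty\,u/\nu .$$

Up to a constant, this is the deviation that Bernstein's inequality allows for a mean of $\nu$ observations.

**Definition 2.** (Noise-Like Property and Modulus)
A random signed measure $\Delta$ is *noise-like at size $\nu$* if

$$\Pr\{|\Delta f|>\Lambda_\nu(f,u)\}\le e^{-u}$$

for every fixed bounded $f$ and every $u\ge1$. The *modulus* $\omega(\nu)$ is the supremum of those $\epsilon$ for which there is a random pair $(P,Q)$ in $\mathcal P^2$ such that $\ell(P,Q)\ge\epsilon$ always and $P-Q$ is noise-like at size $\nu$.

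The definition involves one test function at a time and no discriminator class.

### 3.3 Difficulty with Noise-Like Differences

Let $N_n(\mathcal F)$ be the value of $\mathbb E\,d_{\mathcal F}(P_n,P)$ at $P=P_0$. Clearly $N_n(\mathcal F)\le\Upsilon_n(\mathcal F)$.

**Lemma 1.** *(Comparison with Sampling Error)*
*Let $\Delta$ be noise-like at size $n$, with total mass zero and $|\Delta|\le2BP_0$. There is a constant $C_B$, depending only on $B$, such that every discriminator class satisfies*

$$\mathbb E\sup_{f\in\mathcal F}|\Delta f|\le C_BN_n(\mathcal F).$$

The sheets of Section 3.1 supply such differences. Put

$$\rho=\max\Big\{\frac12,\ \frac{\alpha}{\alpha+d}\Big\}.$$

**Lemma 2.** *(Shifts of a Random Boundary)*
*For $\mathcal P_\alpha$, with either $W_1$ or $\ell_{\rm mass}$ as the loss, $\omega(n)\ge cn^{-\rho}/\log n$ for large $n$.*

## 4 Generalization by GANs

From now on, $\kappa$ is any fixed constant with $\kappa\ge C_B+2$.

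**Theorem 1.** *(The Best Discriminator Class)*
*For every model satisfying (1) and every loss, $R_n^{\rm GAN}\ge\omega(n)$. If the model is also totally bounded in total variation, then*

$$\omega(n)\le R_n^{\rm GAN}\le\omega(n/C),$$

*where $C$ depends only on $B$ and $\kappa$.*

**Proof Outline**: Lemma 1 produces a distant pair whose members are both solutions with substantial probability. This gives the lower bound. For the upper bound, suppose that no distribution on distant pairs is noise-like. Given any such distribution, we repeatedly extract a test function that violates Definition 2, until half of the pairs are detected. The tail probabilities of these tests are summable, so together they generalize. Convex separation then gives one class that detects all distant pairs. □

We next evaluate the risk for disconnected supports.

**Theorem 2.** *(Convergence Rates for Disconnected Support)*
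*For $\mathcal P_\alpha$ with loss $W_1$,*

$$R_n=\widetilde\Theta\big(n^{-\frac{\alpha+1}{\alpha+d}}\big),\qquad R_n^{\rm GAN}=\widetilde\Theta\big(n^{-\frac{\alpha+1}{\alpha+d}}+n^{-\rho}\big).$$

*With loss $\ell_{\rm mass}$,*

$$R_n=\widetilde O\big(n^{-\frac{\alpha+d/2}{\alpha+d}}\big),\qquad R_n^{\rm GAN}=\widetilde\Theta(n^{-\rho}).$$

The exponents for $W_1$ fall into three regimes.

| Boundary smoothness | Minimax | Best GAN |
|---|---|---|
| $\alpha\le d-2$ | $(\alpha+1)/(\alpha+d)$ | $(\alpha+1)/(\alpha+d)$ |
| $d-2<\alpha\le d$ | $(\alpha+1)/(\alpha+d)$ | $1/2$ |
| $\alpha>d$ | $(\alpha+1)/(\alpha+d)$ | $\alpha/(\alpha+d)$ |

So GANs lose a power of $n$ in $W_1$ exactly when $\alpha>D-3$. For the component masses, they lose a power of $n$ for all $\alpha\ge1$ and $D\ge3$.

These gaps occur where the minimax rate is faster than $n^{-1/2}$. The next theorem shows that gaps also occur at slower rates, and determines how large they can be.

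**Theorem 3.** *(Worst-Case Price of Adversarial Training)*
*Let the loss be $W_1$, let $1/D<r\le1/2$, and put*

$$r^*=\frac{rD}{2rD+D-2}<r .$$

*(i) Every model satisfying (1) and $R_n=O(n^{-r})$ has $R_n^{\rm GAN}=O(n^{-r^*})$.*

*(ii) There is a model on two disjoint cubes, satisfying (1) and independent of $n$, with $R_n=O((\log n/n)^r)$ and $R_n^{\rm GAN}\ge cn^{-r^*}$.*

At $r=1/2$, a model can be learnable from $\widetilde O(\epsilon^{-2})$ observations while every GAN guarantee needs at least order $\epsilon^{-4+4/D}$. In high dimension this is nearly the square of the optimal sample size.

**Remark 1.** (Larger Generator Classes)
The lower bounds use only that the infimum in (2) is nonnegative. They remain valid if the generator can also produce measures outside $\mathcal P$.

## 5 Discussion

The modulus depends on the differences $P-Q$ and ignores where in the model they occur. An unrestricted estimator can first locate $P$ and then examine only the differences that are possible nearby. A fixed discriminator class must examine them all at once. The estimators that outperform GANs in Theorems 2 and 3 both work in these two stages.

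The proof of Theorem 2 also suggests a design. An optimal class for $\mathcal P_\alpha$ consists of indicators of polynomial strips, normalized by their volumes. Its number of parameters does not grow with $n$, and no larger fixed class improves the exponent.

The results have three limits. First, the lower bounds show that *some* solution of (2) is inaccurate. They do not describe which solution a particular algorithm selects, and by Proposition 1 no lower bound beyond the minimax risk can hold for the exact minimizers of all classes. Second, objectives that are not integral probability metrics are not covered. Third, the logarithmic factors in Theorems 2 and 3 are not determined.

### 5.1 Related Works

Arora et al. (2017), Zhang et al. (2018) and Bai et al. (2019) studied the trade-off between discrimination and generalization. Zhu et al. (2020) exhibited failures of particular Wasserstein objectives. Optimal adversarial estimators for smooth models appear in Singh et al. (2018), Uppal et al. (2019), Liang (2021), Tang & Yang (2023) and Stéphanovitch et al. (2024). Theorem 1 instead optimizes over all discriminator classes for a general model. We know of no earlier polynomial separation between this optimum and the minimax rate.

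The main external tool is the decomposition theorem for empirical processes from the work of Bednorz & Martynek (2022), in the form given by Talagrand (2021). The modulus is inspired by the two-point modulus of Donoho & Liu (1991). The distinction between learnability and uniform convergence has precedents in Shalev-Shwartz et al. (2010) and Nagarajan & Kolter (2019).

Several ingredients of the upper bounds are known. Estimating functionals of a boundary faster than $n^{-1/2}$ by a two-stage correction goes back to Korostelev & Tsybakov (1993); see also Reiß & Selk (2017). Arias-Castro et al. (2006) used multiscale strips for detection. Theorem 3(i) combines a Fano argument in the style of Yang & Barron (1999) with discriminators attached to pairs in a net, as in Yatracos (1985), Lee et al. (2022) and Stéphanovitch et al. (2024).

## 6 Conclusion

The best guarantee available from a fixed discriminator class is determined by the noise-like differences in the model. Disconnected supports with smooth boundaries contain such differences at a scale above the minimax error. Hence the efficiency proposed in [DS] cannot hold in general for all solutions of (2), whichever discriminators are used.

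## References

[DS] Understanding GANs via generalization analysis for disconnected support. Manuscript.

Arias-Castro, Donoho & Huo (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.*

Arora, Ge, Liang, Ma & Zhang (2017). Generalization and equilibrium in generative adversarial nets. *ICML*.

Bai, Ma & Risteski (2019). Approximability of discriminators implies diversity in GANs. *ICLR*.

Bednorz & Martynek (2022). The suprema of infinitely divisible processes. *Ann. Probab.*

Dirksen (2015). Tail bounds via generic chaining. *Electron. J. Probab.*

Donoho & Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*

Goodfellow et al. (2014). Generative adversarial nets. *NeurIPS*.

Korostelev & Tsybakov (1993). *Minimax Theory of Image Reconstruction*. Springer.

Lee, Kwon & Chae (2022). Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890.

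Liang (2021). How well generative adversarial networks learn distributions. *JMLR*.

Nagarajan & Kolter (2019). Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*.

Reiß & Selk (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*.

Shalev-Shwartz, Shamir, Srebro & Sridharan (2010). Learnability, stability and uniform convergence. *JMLR*.

Singh, Uppal, Li, Li, Zaheer & Póczos (2018). Nonparametric density estimation under adversarial losses. *NeurIPS*.

Stéphanovitch, Aamari & Levrard (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.*

Talagrand (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.

Tang & Yang (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.*

Uppal, Singh & Póczos (2019). Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. *NeurIPS*.

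Vapnik (1998). *Statistical Learning Theory*. Wiley.

Yang & Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*

Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*

Zhang, Liu, Zhou, Xu & He (2018). On the discrimination-generalization tradeoff in GANs. *ICLR*.

Zhu, Jiao & Tse (2020). Deconstructing generative adversarial networks. *IEEE Trans. Inform. Theory*.

# Supplementary Materials

## A Some Additional Information

Below, $\gamma_1$ and $\gamma_2$ are Talagrand's chaining functionals, and $C_0$ is a universal constant.

**Decomposition theorem** (Talagrand, 2021, Theorem 6.8.3). Let $\mathcal F$ be finite, with $P_0f=0$ for all $f\in\mathcal F$, and put $N=N_n(\mathcal F)$. Then $\mathcal F\subset\mathcal F_1+\mathcal F_2$, where $0\in\mathcal F_1$ and, for independent $X_i\sim P_0$,

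$$\frac{\gamma_2(\mathcal F_1,\|\cdot\|_2)}{\sqrt n}+\frac{\gamma_1(\mathcal F_1,\|\cdot\|_\infty)}{n}\le C_0N,\qquad \mathbb E\sup_{f\in\mathcal F_2}\frac1n\sum_{i=1}^n|f(X_i)|\le C_0N. \tag{4}$$

**Chaining** (Dirksen, 2015, Theorem 3.5). Suppose a process satisfies

$$\Pr\{|Z_s-Z_t|>\sqrt u\,d_2(s,t)+u\,d_1(s,t)\}\le e^{-u}\qquad(u\ge1)$$

for two metrics $d_1,d_2$ on its index set $T$. Then

$$\mathbb E\sup_{s,t\in T}|Z_s-Z_t|\le C_0\{\gamma_2(T,d_2)+\gamma_1(T,d_1)\}. \tag{5}$$

**Relative deviations** (Vapnik, 1998, Chapter 4). Let $\mathcal A$ be a fixed VC class of sets and $\delta=\log n/n$. With probability at least $1-1/n$,

$$|P_n(A)-P(A)|\le C\big(\sqrt{\delta P(A)}+\delta\big)\quad\text{for all }A\in\mathcal A. \tag{6}$$

**Dyadic bound.** Let $\mathcal U_s$ partition $K$ into dyadic cubes of side $s$. Let $\lambda$ be a signed measure on $K$, and let $\psi$ have supremum norm and Lipschitz constant at most $C$. Telescoping the piecewise constant approximations of $\psi$ gives

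$$|\lambda\psi|\le C\Big(h\,|\lambda|(K)+\sum_{s\ge h}s\sum_{U\in\mathcal U_s}|\lambda(U)|\Big). \tag{7}$$

Here $h$ is a power of two, and $s$ runs over the powers of two from $h$ to the side length of $K_1$.

## B Proofs

### B.1 Proof of Proposition 1

Put $\eta=1/(3n\sqrt D)$. For each $n$-point set $x$ and each $1$-Lipschitz $\varphi$, define $f_{x,\varphi}$ to be $1$ on $x$ and $\eta\{T(x)\varphi-\varphi\}$ elsewhere. Off $x$, its absolute value is at most $1/(3n)$. Let $\mathcal F$ consist of all these functions.

The sample $X$ almost surely has $n$ distinct points. If $x=X$, then

$$(P_n-Q)f_{x,\varphi}=1+\eta\{Q\varphi-T(X)\varphi\}.$$

If $x\ne X$, the absolute value of the left side is at most $1-1/n+2/(3n)<1$. Hence $d_{\mathcal F}(P_n,Q)=1+\eta W_1(Q,T(X))$. □

### B.2 Proof of Lemma 1

The class $\mathcal F$ is separable in $L^1(P_0)$, and $|\Delta f|\le2BP_0|f|$. By monotone convergence, it suffices to treat finite $\mathcal F$. Since $\Delta$ has mass zero, we may center each function under $P_0$.

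Apply (4). Definition 2 supplies the hypothesis of (5) for $Z_f=\Delta f$ on $\mathcal F_1$, with $d_2=\|\cdot\|_2/\sqrt n$ and $d_1=\|\cdot\|_\infty/n$. Therefore $\mathbb E\sup_{\mathcal F_1}|\Delta f|\le C_0^2N$.

For $f\in\mathcal F_2$, (4) implies $P_0|f|\le C_0N$, so $|\Delta f|\le2BC_0N$. Take $C_B=C_0^2+2BC_0$. □

### B.3 Proof of Lemma 2

**The random pair.** Choose $J$ with $2^J\asymp n^{1/(\alpha+d)}$. Let $\phi$ be smooth, with $0\le\phi\le1$, equal to $1$ on $I^d$ and supported in $[-1,2]^d$. Put $\phi_{jk}(y)=\phi(2^jy-k)$ and

$$b=\frac12+\sum_{j=0}^Jw_j\sum_{k\in\mathbb Z^d}\tau_{jk}\phi_{jk},\qquad w_j=\frac{c_02^{-j\alpha}}{J+1},$$

where the $\tau_{jk}$ are independent and uniform on $[-1,1]$. Each level has Hölder norm at most $Cc_0/(J+1)$.

Fix a smooth $\chi$ that equals $1$ on $K_1$ and $0$ on the other cubes. For small $c_0$ and $a>0$, both $b$ and $b+a\chi$ belong to $\mathcal H^\alpha$. Set $Q=P_b$ and $P=P_{b+a\chi}$. The mass of the first component increases by

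$$\frac{a|K_1|}{|S_b|+a|K_1|}\{1-Q(K_1\times I)\}\ge ca.$$

Testing against $\chi$ shows that also $W_1(P,Q)\ge ca$.

Fix a bounded $f$. Take a version bounded by $\|f\|_\infty$ and equal to zero outside the support of $P_0$. Define

$$g(y,t)=\frac1a\int_0^af(y,t+v)\,dv,\qquad Y=\int_{K_1}g(y,b(y))\,dy.$$

Then $\int g^2\le\|f\|_2^2$, $|g|\le\|f\|_\infty$, and

$$(P-Q)f=\frac{a\,(Y-|K_1|\,Qf)}{|S_b|+a|K_1|},\qquad |Qf|\le C\|f\|_2. \tag{8}$$

It remains to bound the tails of $Y$. Put $V=\sum_{j=0}^J2^{-jd}/w_j$, so that $V\ge1/w_0\ge1$.

**The levels below $J$.** Let $\mathcal G_j$ be generated by the coefficients of the levels below $j$, and let $b_j$ be the corresponding partial sum of $b$. We have $|b-b_j|\le Cw_j$. At every $y$, some $\phi_{jk}(y)$ equals $1$. Hence, given $\mathcal G_j$, the variable $b(y)$ has density at most $1/(2w_j)$. By Cauchy–Schwarz, $|\mathbb EY|\le Cw_0^{-1/2}\|f\|_2$.

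Fix $j<J$ and condition on $\mathcal G_j$. Define

$$T_{jk}=\{(y,t):y\in\operatorname{supp}\phi_{jk},\ |t-b_j(y)|\le Cw_j\}.$$

Changing $\tau_{jk}$ changes $\mathbb E[Y\mid\mathcal G_{j+1}]$ by at most

$$\frac1{w_{j+1}}\int_{T_{jk}}|g|\le C\Big(\frac{2^{-jd}}{w_j}\int_{T_{jk}}g^2\Big)^{1/2}.$$

The sets $T_{jk}$ have bounded overlap. By the bounded differences inequality, the increment $\mathbb E[Y\mid\mathcal G_{j+1}]-\mathbb E[Y\mid\mathcal G_j]$ is conditionally subgaussian with variance parameter $C2^{-jd}w_j^{-1}\|f\|_2^2$. Multiplying the conditional bounds on the moment generating functions shows that $\mathbb E[Y\mid\mathcal G_J]-\mathbb EY$ is subgaussian with variance parameter $CV\|f\|_2^2$.

**The last level.** Write $Y=\sum_UY_U$, where $Y_U$ is the integral over a dyadic cube $U\subset K_1$ of side $2^{-J}$. Given $\mathcal G_J$, these variables split into $3^d$ families, each consisting of independent variables. They satisfy

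$$|Y_U|\le2^{-Jd}\|f\|_\infty,\qquad\sum_U\mathbb E[Y_U^2\mid\mathcal G_J]\le2^{-Jd}w_J^{-1}\|f\|_2^2 .$$

Apply Bernstein's inequality to each family and combine the result with (8). For $u\ge1$, with probability at least $1-e^{-u}$,

$$|(P-Q)f|\le Ca\big(\sqrt{Vu}\,\|f\|_2+2^{-Jd}u\|f\|_\infty\big).$$

Finally, $\sqrt{nV}\le CJ\max\{\sqrt n,2^{J\alpha}\}\le CJn^\rho$ and $n2^{-Jd}\le Cn^\rho$. Thus $P-Q$ is noise-like at size $n$ when $a=cn^{-\rho}/\log n$. □

### B.4 Proof of Theorem 1

**Lower bound.** Let $\epsilon<\omega(n)$, and take a random pair with loss greater than $\epsilon$ whose difference is noise-like at size $n$. Given $\mathcal F$, Lemma 1 provides a realization with $d_{\mathcal F}(P,Q)\le C_B\Upsilon_n(\mathcal F)$.

Under this $P$, we have $d_{\mathcal F}(P_n,P)\le2\Upsilon_n(\mathcal F)$ with probability at least $1/2$. On that event $Q$ is a solution. Hence $R_n^{\rm GAN}\ge\epsilon$.

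**Upper bound, step 1: reduction to $P_0$.** We first show that

$$\Upsilon_n(\mathcal F)\le4BN_n(\mathcal F). \tag{9}$$

Center $\mathcal F$ under $P_0$. With independent random signs $\varepsilon_i$ and $X_i\sim P$, put $Z_k(P)=\mathbb E\sup_f|\sum_{i\le k}\varepsilon_if(X_i)|$. Symmetrization gives

$$n\,\mathbb E\,d_{\mathcal F}(P_n,P)\le2Z_n(P),\qquad Z_n(P_0)\le2nN_n(\mathcal F).$$

Averaging over subsets of size $k$ gives $Z_k(P)\ge(k/n)Z_n(P)$ for $k\le n$. By (1), a sample from $P_0$ can be thinned to a sample from $P$ whose size is binomial with parameters $n$ and $1/B$. Averaging out the signs of the discarded points gives $Z_n(P_0)\ge Z_n(P)/B$. This proves (9).

**Step 2: detecting half of the pairs.** Let $\Gamma\ge1$ be a constant to be chosen, and fix $\epsilon>\omega(n/\Gamma)$. Put

$$\mathcal T=\{P-Q:P,Q\in\mathcal P,\ \ell(P,Q)\ge\epsilon\}.$$

We may assume that $\mathcal T$ is nonempty. By (1) and total boundedness, its densities are totally bounded in $L^2(P_0)$. Choose an $n^{-1/2}$-net $\Delta_1,\dots,\Delta_L\in\mathcal T$ in that norm. Let $\xi=P_n-P_0$ for a sample from $P_0$.

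We claim that every probability vector $\mu$ on $[L]$ admits bounded functions $f_1,\dots,f_L$ with

$$\sum_k\mu_k\Delta_kf_k\ge\frac12,\qquad\mathbb E\max_k|\xi f_k|\le\frac{10}{\sqrt\Gamma}. \tag{10}$$

Start with $G=[L]$. While $\mu(G)>1/2$, draw $k$ from $\mu(\cdot\mid G)$. Since $\epsilon>\omega(n/\Gamma)$, the random measure $\Delta_k$ is not noise-like at size $n/\Gamma$. So there are $g$ and $u\ge1$, normalized by $\Lambda_{n/\Gamma}(g,u)=1$, such that

$$E=\{k\in G:|\Delta_kg|>1\}\quad\text{has}\quad\mu(E)>e^{-u}/2.$$

Set $f_k=\operatorname{sign}(\Delta_kg)\,g$ for $k\in E$, and remove $E$ from $G$. The process ends after finitely many steps. Set the remaining $f_k$ to zero. The first inequality in (10) then holds.

Let $(g_l,u_l)$ be the selected pairs. The removed sets are disjoint, so $\sum_le^{-u_l}\le2$. Bernstein's inequality gives $\Pr\{|\xi g|>2\Lambda_n(g,v)\}\le2e^{-v}$. For $t\ge1$, we also have $\Lambda_n(g_l,tu_l)\le t/\sqrt\Gamma$. Therefore

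$$\Pr\Big\{\max_l|\xi g_l|>\frac{2t}{\sqrt\Gamma}\Big\}\le2\sum_le^{-tu_l}\le4e^{1-t}.$$

Integration proves the second inequality in (10).

**Step 3: detecting all pairs.** The set

$$\Big\{(\Delta_kf_k)_{k\in[L]}:f_k\text{ bounded},\ \mathbb E\max_k|\xi f_k|\le10/\sqrt\Gamma\Big\}\subset\mathbb R^L$$

is convex. If it missed the open orthant $(1/4,\infty)^L$, separation would give a probability vector $\mu$ with $\sum_k\mu_ky_k\le1/4$ for all its elements $y$. This contradicts (10).

Hence some class $\mathcal F=\{f_1,\dots,f_L\}$ has $\Delta_kf_k>1/4$ for every $k$, and $N_n(\mathcal F)\le10/\sqrt\Gamma$.

For $\Delta\in\mathcal T$, let $\Delta_k$ be a nearest net point. Then $|(\Delta-\Delta_k)f|\le\|f\|_2/\sqrt n$ for all bounded $f$, so Lemma 1 applies to the deterministic measure $\Delta-\Delta_k$. It follows that

$$\sup_{f\in\mathcal F}|\Delta f|\ge\frac14-\frac{10C_B}{\sqrt\Gamma}.$$

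By (3) and (9), with probability at least $0.9$ every solution satisfies $d_{\mathcal F}(P,Q)\le40B(20+\kappa)/\sqrt\Gamma$. For large $\Gamma=\Gamma(B,\kappa)$, this excludes $P-Q\in\mathcal T$. Thus $R_n^{\rm GAN}\le\epsilon$. □

### B.5 Proof of Theorem 2

Let $\delta=\log n/n$, and let $h$ be a power of two with $h^{\alpha+d}\asymp\delta$.

**Upper bound for GANs.** Let $\mathcal A$ consist of the sets

$$\{(y,t)\in I^D:y\in U,\ \pi_1(y)<t\le\pi_2(y)\},$$

where $U$ is a cube and $\pi_1,\pi_2$ are polynomials of degree at most $p$. This is a VC class. Take

$$\mathcal F=\Big\{\frac{\mathbf 1_A}{\sqrt{\delta|A|}+\delta}:A\in\mathcal A\Big\}.$$

By (6), $d_{\mathcal F}(P_n,P_b)\le C$ with probability at least $1-1/n$. It is always at most $1/\delta$, so $\Upsilon_n(\mathcal F)\le C$. By (3), it suffices to bound the loss when

$$|P_b(A)-P_{b'}(A)|\le C\big(\sqrt{\delta|A|}+\delta\big)\quad\text{for all }A\in\mathcal A. \tag{11}$$

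On $U\in\mathcal U_h$, let $\pi,\pi'$ be Taylor polynomials within $c_1h^\alpha$ of $b,b'$. The set

$$A=\{(y,t):y\in U,\ \pi'(y)+c_1h^\alpha<t\le\pi(y)-c_1h^\alpha\}$$

lies in $S_b\setminus S_{b'}$. So $P_b(A)\ge|A|$ and $P_{b'}(A)=0$, and (11) forces $|A|\le C\delta$. Exchanging $b$ and $b'$ gives $\int_U|\pi-\pi'|\le Ch^{\alpha+d}$. Equivalence of norms on polynomials now yields

$$\sup_K|b-b'|\le Ch^\alpha. \tag{12}$$

Let $q,q'$ be the constant densities of $P_b,P_{b'}$. From (12), and from (11) applied to $K_1\times(0,1/4]$ and to each $K_m\times(0,1]$,

$$|q-q'|+\ell_{\rm mass}(P_b,P_{b'})\le C\min\{h^\alpha,\sqrt\delta\}=\widetilde O(n^{-\rho}). \tag{13}$$

For $U\in\mathcal U_s$ with $s\ge h$, (12) provides a strip $A\in\mathcal A$ over $U$, of volume at most $Cs^{\alpha+d}$, that contains the region between the two graphs. Then

$$q'\int_U(b-b')=P_b(A)-P_{b'}(A)-(q-q')|A\cap S_b|.$$

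Together with (11)–(13), this gives

$$\Big|\int_U(b-b')\Big|\le C\min\big\{s^dh^\alpha,\sqrt{\delta s^{\alpha+d}}\big\}.$$

Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, and put $\psi(y)=\varphi(y,b(y))$. Then

$$(P_b-P_{b'})\varphi=(q-q')\int_{S_b}\varphi+q'\int_K\psi\,(b-b')+O(h^{2\alpha}).$$

Apply (7), and use $\alpha\ge1$, to obtain

$$W_1(P_b,P_{b'})\le C\Big(\min\{h^\alpha,\sqrt\delta\}+h^{\alpha+1}+\sum_{s\ge h}s\min\{h^\alpha,s^{(\alpha-d)/2}\sqrt\delta\}\Big).$$

The sum is at most $Ch^\alpha$. Bounding $s^{1+(\alpha-d)/2}$ by its values at the endpoints shows that it is also at most $C(\sqrt\delta+h^{\alpha+1})\log n$. This proves the upper bounds on $R_n^{\rm GAN}$.

**Upper bound for the minimax risk.** Split the sample in half. From a countable dense subset of $\mathcal H^\alpha$, choose the first $b'$ whose objective on the first half is below a sufficiently large constant. With probability tending to one, such a $b'$ exists and satisfies (12).

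On this event, for a suitable constant $c_2$, the set $S^-=S_{b'-c_2h^\alpha}$ lies in $S_b$. The remainder $E=S_b\setminus S^-$ has vertical thickness at most $Ch^\alpha$. We condition on such a first half.

Let $P_n'$ be the empirical measure of the second half. Define $\widehat P$ by spreading the mass $P_n'(S^-)$ uniformly over $S^-$ and keeping the other atoms. If $\bar\varphi$ is the average of $\varphi$ over $S^-$, then

$$(\widehat P-P_b)\varphi=(P_n'-P_b)\big[(\varphi-\bar\varphi)\mathbf 1_E\big]. \tag{14}$$

Taking $\varphi$ to be the indicator of a component gives $\mathbb E\,\ell_{\rm mass}(P_b,\widehat P)\le C\sqrt{h^\alpha/n}$, which is the stated rate.

For $W_1$, let $\lambda$ be the projection onto $K$ of $P_n'-P_b$ restricted to $E$. The expected total variation of this restriction is at most $Ch^\alpha$, and $\mathbb E|\lambda(U)|\le C\sqrt{s^dh^\alpha/n}$ for $U\in\mathcal U_s$. Replacing $\varphi(y,t)$ by $\varphi(y,b(y))$ on $E$ in (14) costs $O(h^{2\alpha})$ in expectation, uniformly over $1$-Lipschitz $\varphi$. Since $d\ge2$, (7) gives

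$$\mathbb E\,W_1(P_b,\widehat P)\le C\Big(h^{\alpha+1}+\sum_{s\ge h}s^{1-d/2}\sqrt{h^\alpha/n}\Big)\le Ch^{\alpha+1}\log n.$$

Markov's inequality gives both upper bounds on $R_n$.

**Lower bounds.** Lemma 2 and Theorem 1 supply the term $n^{-\rho}$.

For the other term, take a power of two $s\asymp n^{-1/(\alpha+d)}$. Place rescaled copies $\zeta_1,\dots,\zeta_L$ of a nonzero smooth bump with integral zero inside the $L\asymp s^{-d}$ cubes of $\mathcal U_s$. For $\theta\in\{\pm1\}^L$, let $Q_\theta$ correspond to the boundary

$$\frac12+c_0s^\alpha\sum_k\theta_k\zeta_k.$$

All these supports have the same volume. Testing against $s\sum_k(\theta_k-\theta_k')\zeta_k(y)$ gives

$$W_1(Q_\theta,Q_{\theta'})\ge cs^{\alpha+1}\,\#\{k:\theta_k\ne\theta'_k\}/L. \tag{15}$$

For small $c_0$, flipping one sign changes the law of the sample by at most $1/2$ in total variation. By Assouad's lemma, every estimator of $\theta$ has expected error fraction at least $1/4$ for some $\theta$. That fraction is then at least $1/8$ with probability at least $1/7$. Rounding an estimator to a nearest $Q_\theta$ and using (15) gives $R_n\ge cs^{\alpha+1}$.

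Finally, $Q_\theta-Q_{-\theta}=\sum_k\theta_k\Delta_k$, where the $\Delta_k$ have bounded densities and disjoint supports of volume at most $Cc_0/n$. Hence $\sum_k(\Delta_kf)^2\le Cc_0\|f\|_2^2/n$. For uniform $\theta$ and small $c_0$, Hoeffding's inequality shows that this difference is noise-like at size $n$. By (15) and Theorem 1, $R_n^{\rm GAN}\ge cs^{\alpha+1}$. □

### B.6 Proof of Theorem 3

**Part (i).** Consider $L$ members of $\mathcal P$ at mutual distance greater than $\epsilon$. By assumption, $n_0\asymp\epsilon^{-1/r}$ observations identify each of them with probability at least $0.9$. Each has Kullback–Leibler divergence at most $\log B$ from $P_0$. Fano's inequality gives

$$0.9\log L\le n_0\log B+\log2.$$

Thus $\mathcal P$ has an $\epsilon$-net of size at most $e^{Cn_0}$.

For each pair in this net, choose an optimal $1$-Lipschitz test function that vanishes at the origin. Let $\mathcal F$ be the resulting class. Then $W_1\le d_{\mathcal F}+4\epsilon$ on $\mathcal P^2$.

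The metric entropy of $\mathcal F$ at radius $v$ in the supremum norm is at most $C\min\{n_0,v^{-D}\}$. Since $D\ge3$, Dudley's entropy bound gives

$$\Upsilon_n(\mathcal F)\le\frac C{\sqrt n}\int_0^{\sqrt D}\min\{n_0,v^{-D}\}^{1/2}\,dv\le Cn^{-1/2}n_0^{1/2-1/D}.$$

By (3), $R_n^{\rm GAN}\le C(\epsilon+n^{-1/2}\epsilon^{-(1/2-1/D)/r})$. Take $\epsilon=n^{-r^*}$.

**Part (ii): the model.** Let $P_0$ be uniform on two disjoint congruent cubes $S_1,S_2$. Give each cube coordinates in $I^D$. For $m\ge1$, $L=m^D$ and $k\in[L]$, define on $S_1$

$$\chi_{L,k}(x)=\mathbf 1\{(k-1)/L\le x_1<k/L\}\operatorname{sign}\sin(2^L\pi x_2).$$

These functions have mean zero and are mutually orthogonal, also across different $L$.

Divide $S_2$ into $L$ equal subcubes. Let $\psi_{L,k}$ be $1$ on the left half of the $k$-th subcube and $-1$ on its right half. Extend all these functions by zero.

Put $a_L=\frac12L^{1/D-r}$. For $\theta\in\{\pm1\}^L$ and $\sigma\in\{\pm1\}$, let $Q_{L,\theta,\sigma}$ have density

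$$1+\frac12\sum_k\theta_k\chi_{L,k}+\sigma a_L\sum_k\theta_k\psi_{L,k}$$

with respect to $P_0$. The model consists of $P_0$ and all these measures, so (1) holds with $B=3/2$.

Transporting mass within each period and each subcube gives the first bound below. Testing against signed Lipschitz bumps of height of order $1/m$ in the subcubes gives the second:

$$W_1(Q_{L,\theta,\sigma},P_0)\le CL^{-r},\qquad W_1(Q_{L,\theta,+},Q_{L,\theta,-})\ge cL^{-r}. \tag{16}$$

**Adversarial risk.** For uniform $\theta$, put $\Delta=Q_{L,\theta,+}-Q_{L,\theta,-}$. Then

$$\Delta f=2a_L\sum_k\theta_kP_0(\psi_{L,k}f),\qquad\sum_k\{P_0(\psi_{L,k}f)\}^2\le\|f\|_2^2/L.$$

By Hoeffding's inequality, $\Delta$ is noise-like at size $n$ when $16na_L^2\le L$. The least admissible $L$ is of order $n^{1/(1+2r-2/D)}$. Theorem 1 and (16) give $R_n^{\rm GAN}\ge cn^{-r^*}$.

**Minimax risk.** Put $L_n=n/(C\log n)$ with $C$ large. Under $Q_{L,\theta,\sigma}$, the mean of $\chi_{L',k}$ is $\theta_k/(4L)$ if $L'=L$, and zero otherwise. Under $P_0$, all these means vanish. The variances are at most $1/L'$.

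By Bernstein's inequality and a union bound, with probability tending to one, every empirical mean with $L'\le L_n$ differs from its expectation by less than $1/(8L')$. On this event, thresholding at $1/(8L')$ recovers $L$ and $\theta$ if $L\le L_n$, and detects nothing otherwise.

If nothing is detected, output $P_0$. By (16), the error is at most $CL_n^{-r}$.

Otherwise, estimate $\sigma$ by the sign of $P_n\sum_k\theta_k\psi_{L,k}$. For the true $L$ and $\theta$, this statistic is within $5/\sqrt n$ of $\sigma a_L/2$ with probability at least $0.96$. On that event, either the sign is correct or $a_L\le10/\sqrt n$. In the second case the loss is at most $Ca_L\le C/\sqrt n$.

Since $r\le1/2$, we conclude that $R_n=O((\log n/n)^r)$. □
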